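# A Sharp Threshold for Robust Transfer in Multi-Task Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $M$ bandit tasks on $K$ common arms whose mean rewards differ by at most $\epsilon$. Known algorithms share the cost of exploring an arm once its gap exceeds $c\epsilon$ for some task, where $c=5$ or $c=10$. Known lower bounds rule out such sharing only for $c\le 1/4$. We show that the exact threshold is $c=3$. We also determine the minimax regret below, at and above it, up to logarithmic factors. With $T$ pulls per task, $K\ge M^2$ arms and at most $M$ arms that fail the gap condition, the regret is $M\sqrt{KT}$ for $c<3$, $M^{3/4}\sqrt{KT}$ for $c=3$, and $M^{1/2}\sqrt{KT}$ for $c>3$. These rates hold in whatever order the tasks are served, and they are attained without knowledge of $\epsilon$.

## 1. Introduction

We study the limits of transfer in the $\epsilon$-multi-player multi-armed bandit ($\epsilon$-MPMAB) problem of Wang et al. (2021). Several players face similar bandit tasks and share all observations. Guarantees for this problem are stated in terms of *subpar* arms, those whose gap exceeds $c\epsilon$ for at least one player. The group pays once for exploring a subpar arm, whereas every player pays separately for each other arm.

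The constant $c$ thus decides which arms receive an $M$-fold saving. Wang et al. (2021) obtained $c=5$, proved a lower bound at $c=1/4$, and asked about the range in between. Wang, Zhang and Chaudhuri (2022) obtained $c=10$ for Thompson sampling under a more general protocol. Their experiments indicated that a smaller constant should be possible, and they left this open.

We determine how far the constant can be lowered. Our contributions are:

1. We show that the gap-dependent and gap-independent guarantees of Wang et al. (2022) are both achievable for every $c>3$. No algorithm achieves either one for any $c\le3$.

2. We find the minimax regret as a function of $c$ and of the number of non-subpar arms. The result is uniform in $c$, so it also gives the width and shape of the transition.

3. We attain this regret with an algorithm that is not given $\epsilon$. It handles concurrent tasks, sequential tasks and every interleaving of them.

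4. Technical highlight: the lower bound hides the one player who makes an arm subpar. Such an arm is then hard to tell from an arm that is optimal for a few hidden players. At $c=3$ the two differ slightly for everyone else, and balancing the two ways of detecting the difference produces the exponent $3/4$.

## 2. Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $(x)_+=\max(x,0)$. Constants in $O$ and $\Omega$ are universal, and a tilde hides powers of $L=3\ln(KMT)$. Let $w(n)=\sqrt{L/n}$, with $w(0)=\infty$.

### 2.1 Problem Formulation

There are $M\ge2$ players and $K\ge2$ arms. A pull of arm $i$ by player $p$ returns an independent reward in $[0,1]$ with mean $\mu_i^p$. In an *$\epsilon$-instance*, $|\mu_i^p-\mu_i^q|\le\epsilon$ for all $i,p,q$, where $\epsilon\in[0,1]$.

**Protocol.** A schedule, fixed in advance, specifies the active players of each round. Each of them pulls one arm, and the outcomes become public when the round ends. Every player is active in at most $T$ rounds, and $P\le MT$ is the total number of pulls. The schedule is *balanced* if every player is active exactly $T$ times.

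At any time, $n_i^p$ and $\hat\mu_i^p$ are player $p$'s pull count and empirical mean for arm $i$. Their pooled versions are $n_i$ and $\hat\mu_i$. Empty averages are zero.

**Performance metric.** Let $\mu_*^p=\max_i\mu_i^p$, $\Delta_i^p=\mu_*^p-\mu_i^p$ and $\Delta_i^{\max}=\max_p\Delta_i^p$. The collective regret is $\mathrm{Reg}=\sum_{i,p}\Delta_i^p\,\mathbb E[n_i^p]$, with counts taken at the end. The subpar arms are
$$\mathcal I_{c\epsilon}=\{i:\Delta_i^{\max}>c\epsilon\}.$$
For a given balanced schedule, define
$$\mathcal R(c,k)=\sup_{\epsilon}\ \inf_{\text{algorithm}}\ \sup_{\epsilon\text{-instances with }|\mathcal I_{c\epsilon}^C|\le k}\mathrm{Reg}.$$
The algorithm may know $\epsilon$, $c$, $k$ and the schedule.

### 2.2 Existing Results

**Regret guarantees.** Put
$$H_1=\frac1M\sum_{i\in\mathcal I_{c\epsilon}}\sum_{p:\Delta_i^p>0}\frac1{\Delta_i^p},\qquad H_2=\sum_{i\notin\mathcal I_{c\epsilon}}\sum_{p:\Delta_i^p>0}\frac1{\Delta_i^p}.$$
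For $c=10$ and horizon $T>\max(K,M)$, Theorems 4.1 and 4.2 of Wang et al. (2022) give
$$\mathrm{Reg}\le O\big((H_1+H_2)\ln T+M^2K\big),\tag{1}$$
$$\mathrm{Reg}\le\tilde O\Big(\sqrt{|\mathcal I_{c\epsilon}|P}+\sqrt{M(|\mathcal I_{c\epsilon}^C|-1)P}+M^2K\Big).\tag{2}$$
The algorithm of Wang et al. (2021) satisfies both with $c=5$ and additive term $MK$.

**Lower bounds.** Wang et al. (2021) match the leading terms of (2) at $c=5$ for the concurrent schedule. We use only the following single-task result.

**Fact 2.1** (Auer et al., 2002, Theorem 5.1 and its proof). *Let $N\ge d\ge2$. Suppose one of $d$ Bernoulli arms, chosen uniformly, has mean $\frac12+\frac14\sqrt{d/N}$, and the others have mean $\frac12$. Then every algorithm has expected regret at least $\sqrt{dN}/20$ in $N$ pulls.*

### 2.3 Baseline: Min-UCB

In Min-UCB$(\epsilon)$, an active player $p$ pulls an arm maximizing
$$\min\{\hat\mu_i^p+w(n_i^p),\ \hat\mu_i+w(n_i)+\epsilon\}.$$
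Indices of this form appear in Zhang and Wang (2021) and Cheung and Lyu (2024). This baseline suffices for each fixed $c>3$.

## 3. Algorithm

To cover all $c\ge2$, we let each player explore a shared shortlist together with a private random set of arms. The shortlist is built from two scores.

- The score $\sigma_i=\max\{\hat\mu_i-w(n_i),\ \max_p(\hat\mu_i^p-w(n_i^p))\}$ is a lower confidence bound on $\max_p\mu_i^p$. It is large when arm $i$ is known to be good for someone.
- The score $\nu_i$ is the smallest value that $\hat\mu_i^p+w(n_i^p)$ has taken so far, over all players $p$. It is large when arm $i$ is not yet known to be bad for anyone.

> **Algorithm 1: Shortlist$(D)$**
>
> Epoch $\ell=0,\dots,\lfloor\log_2T\rfloor$ of a player consists of its pulls numbered $2^\ell$ through $\min(2^{\ell+1}-1,T)$. When player $p$ begins epoch $\ell$, it does the following.
>
> 1. **Shortlist.** Take the $\min(D,K)$ arms with the largest $\sigma_i$. For each $j=0,\dots,\lfloor\log_2K\rfloor$, add one arm drawn uniformly from the $2^j$ arms with the largest $\nu_i$.
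> 2. **Trial set.** Independently draw a uniformly random set of $\min\{K,\lceil DT/2^\ell\rceil\}$ arms.
> 3. **Play.** The *menu* is the union of these two sets. Throughout the epoch, pull an arm of the menu maximizing $\hat\mu_i^p+9w(n_i^p)$.

Ties are broken arbitrarily. Trial sets halve as epochs double, so every epoch has the same exploration budget.

## 4. Main Results

Let $\kappa=\min(k,M)$ and
$$\Lambda=\begin{cases}\sqrt\kappa+(3-c)\kappa,& 2\le c\le3,\\[2pt] \max\big\{1,\ \min\{\sqrt\kappa,\ \tfrac1{c-3}\}\big\},& c>3.\end{cases}$$

**Theorem 4.1 (Gap-independent bound).** *Let $2\le c\le10$, $2\le k\le K$ and $T\ge16KM$. For every balanced schedule,*
$$\mathcal R(c,k)=\tilde\Theta\Big(M\sqrt{kT}+\sqrt{\Lambda KMT}\Big).$$
*The lower bound loses no logarithmic factor. The upper bound is attained by Shortlist$(D)$ with $D=\max\{k,\lceil\Lambda K/M\rceil\}$.*

For the next result, let $\Gamma=M$ if $c\le3$, and $\Gamma=\min\{M,1+(c-3)^{-2}\}$ if $c>3$.

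**Theorem 4.2 (Gap-dependent bound).**

1. *For every schedule, $\epsilon$-instance and $c\ge2$, Min-UCB$(\epsilon)$ satisfies*
$$\mathrm{Reg}\le O\big((\Gamma H_1+H_2)L+MK\big).$$
*For $c>3$ it also satisfies (2), with the first term multiplied by $c/(c-3)$ and with additive term $MK$.*

2. *Let $2\le c\le3+2^{-5}$, $K\ge M^3$ and $T\ge16KM$, and fix a balanced schedule. There is an $\epsilon$ such that every algorithm has an $\epsilon$-instance with*
$$\mathrm{Reg}\ge\Omega\big(\Gamma(H_1+H_2)+\sqrt{KMT}\big).$$

**Proposition 4.3.** *Let $0\le c<2$ and $T>K\max\{1,(2-c)^{-2}\}$. Then $\mathcal R(c,1)\ge M\sqrt{KT}/40$.*

**The transition at three.** Take $k=M$ and $K\ge M^2$. The leading terms of (2) are then $O(\sqrt{KMT})$, while the minimax regret is as follows.

| Value of $c$ | $\mathcal R(c,M)$, up to logarithms |
|---|---|
| fixed $c<3$ | $M\sqrt{KT}$ |
| $\lvert c-3\rvert\le M^{-1/2}$ | $M^{3/4}\sqrt{KT}$ |
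| fixed $c>3$ | $M^{1/2}\sqrt{KT}$ |

Hence (2) fails by a power of $M$ for every $c\le3$, once $T$ is large. Below three, the players do no better in the worst case than they would without communication, although almost all arms are subpar.

For (1), take $K=M^3$ and $T=M^8$ in Theorem 4.2. The bound then fails by a factor $\Omega(M/\ln M)$ at $c=3$. It also fails for all smaller $c$, since lowering $c$ cannot increase $H_1+H_2$. Taking $T$ to be a higher power of $M$ shows that no additive polynomial in $M$ and $K$ repairs it.

**The role of $\epsilon$.** Algorithm 1 uses $k$, $c$ and $T$, but not $\epsilon$. Given these inputs, knowing $\epsilon$ improves the minimax regret by at most logarithmic factors. This is consistent with the impossibility result of Wang et al. (2021) for unknown $\epsilon$, which is gap-dependent.

## 5. Proof Ingredients

This section proves the lemma behind both lower bounds. The upper bounds and the final choices of parameters are in the appendix.

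The number three counts three separate uses of the dissimilarity. Call the player who makes an arm subpar its *witness*. The witness's best reward may be $\epsilon$ above that of other players. Its reward on this arm may be $\epsilon$ below theirs. Finally, a learner who has not located the witness must allow for a player whose reward on this arm is $\epsilon$ above theirs.

**Lemma 5.1.** *Let $c\ge2$ and $T\ge16KM$, and fix a balanced schedule. Let $m$ be an integer with*
$$1\le m\le\min(K-1,M/2),\qquad16\sqrt m\,(c-3)<1.$$
*There is an $\epsilon$ such that every algorithm has a Bernoulli $\epsilon$-instance with $|\mathcal I_{c\epsilon}^C|\le m+1$ and*
$$\mathrm{Reg}\ge2^{-11}\sqrt{\big(\sqrt m+(3-c)_+m\big)KMT}.$$
*If $K\ge M^3$, the same instance satisfies $\mathrm{Reg}\ge2^{-18}m(H_1+H_2)$.*

**Construction.** Let $s=\lfloor M/(2m)\rfloor$ and $n=\lfloor(K-1)/m\rfloor$, so that $M/4\le ms\le M/2$ and $K/2\le mn\le K$. Define
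$$g=\frac1{16\sqrt m},\qquad\lambda=g+\frac{(3-c)_+}{16},\qquad\beta=1+2g-\lambda,$$
$$u=\frac{2\lambda sT}{n},\qquad\epsilon=\frac1{16}\sqrt{\frac mu}.$$
Then $\lambda\le1/8$, $u\le sT/4$ and $15/16\le\beta\le17/16$. We also have $\beta>c-2$. This is immediate for $c\le3$, and for $c>3$ it is the hypothesis on $m$. Finally, $\epsilon^2\le K\sqrt m/(32T)\le1/512$.

Form $m$ disjoint *groups* of $s$ players, and call the remaining players *high*. There are at least $M/2\ge m$ high players. We use three types of arm, listing each mean as an offset from $1/2$.

| Arm | Special players | Their offset | Offset for all others |
|---|---|---|---|
| arm 1 | all high players | $\epsilon$ | $0$ |
| decoy | one high player (the witness) | $-(\beta+1)\epsilon$ | $-\beta\epsilon$ |
| planted | one group | $\lambda\epsilon$ | $(\lambda-1)\epsilon$ |

Each row has range $\epsilon$, and all means lie in $[1/4,3/4]$. A decoy has gap $(\beta+2)\epsilon>c\epsilon$ for its witness. All gaps of the other arms are below $2\epsilon$. So the subpar arms are exactly the decoys.

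Form $m$ disjoint *blocks* of $n$ arms from $\{2,\dots,K\}$. Independently for each block, with probability $1/2$, plant one uniformly chosen arm of the block on a uniformly chosen group. Every other arm in $\{2,\dots,K\}$ is a decoy with an independent uniform witness. At most $m+1$ arms are non-subpar.

Fix an algorithm. For an arm $i$ in a block, let
$$\alpha_i=\Pr(n_i>u\mid\text{the block has no planted arm}),$$
where $n_i$ is the final count.

**Lemma 5.2.** $\Pr(n_i>u\mid i\text{ is planted})\le\alpha_i+\frac14$.

*Proof.* Under the two conditionings, the means of the other arms have the same law and are independent of the means of arm $i$. Fix them. Order the pulls by round and then by player. Stop the transcript just before the reward of pull number $\lfloor u\rfloor+1$ of arm $i$ is revealed, or at the end if there is no such pull. The event $\{n_i>u\}$ is determined by this transcript.

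Let $\mathbb P_0$ be the law of the transcript when arm $i$ has offset $-\beta\epsilon$ for everyone. Let $N_p$ be the expected number of rewards of arm $i$ that player $p$ contributes under $\mathbb P_0$. Then $\sum_pN_p\le u$.

Bernoulli laws with means $x,y\in[1/4,3/4]$ have divergence at most $\frac{16}3(x-y)^2$. By the chain rule,
$$\mathrm{KL}(\mathbb P_0\,\|\,\text{decoy with witness }q)\le\tfrac{16}3\epsilon^2N_q,$$
$$\mathrm{KL}(\mathbb P_0\,\|\,\text{planted on }G)\le\tfrac{16}3\epsilon^2\Big(4g^2u+(1+2g)^2\sum_{p\in G}N_p\Big).$$
Averaged over $q$ and $G$ respectively, both are at most $7\epsilon^2u/m=7/256$. By convexity and Pinsker's inequality, each of the two mixtures is within $\sqrt{7/512}<1/8$ of $\mathbb P_0$ in total variation. The triangle inequality finishes the proof. ∎

*Proof of Lemma 5.1.* Let $W_i=\sum_pn_i^p(\mu_i^p-\mu_1^p)$ be the total gain from pulling arm $i$ in place of arm 1. The regret, averaged over the random instance, equals
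$$T\,\mathbb E\sum_p(\mu_*^p-\mu_1^p)-\sum_{i\ge2}\mathbb E W_i.\tag{3}$$
Each group receives a planted arm with probability $1-(1-\frac1{2m})^m\ge1-e^{-1/2}>\frac38$. The first term of (3) is therefore at least $\frac38\lambda\epsilon msT$.

A decoy has $W_i\le-\beta\epsilon n_i\le0$, and a planted arm has $W_i\le\lambda\epsilon\min(n_i,sT)$. An arm in a block is planted with probability $1/(2n)$, and its block has no planted arm with probability $1/2$. By Lemma 5.2,
$$\mathbb E W_i\le\frac{\lambda\epsilon}{2n}\Big(u+sT\big(\alpha_i+\tfrac14\big)\Big)-\frac{\beta\epsilon u\alpha_i}2\le\frac{\lambda\epsilon sT}{4n}.$$
The last step uses $\beta u\ge\lambda sT/n$ and $u\le sT/4$. Summing over the $mn$ arms in blocks, we find that some instance has
$$\mathrm{Reg}\ge\frac{\lambda\epsilon msT}8=\frac18\sqrt{\frac{\lambda m\cdot ms\cdot mn\cdot T}{512}}\ge2^{-9}\sqrt{\lambda mKMT}.$$
Since $16\lambda m=\sqrt m+(3-c)_+m$, this is the first claim.

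The same quantity $\lambda\epsilon msT/8$ equals $m\cdot mn/(2^{12}\epsilon)$, which is at least $2^{-13}mK/\epsilon$. Gaps of decoys are at least $\beta\epsilon$, and all positive gaps are at least $\lambda\epsilon$. So for $K\ge M^3$,
$$H_1+H_2\le\frac K{\beta\epsilon}+\frac{(m+1)M}{\lambda\epsilon}\le\frac{2K+16M^{5/2}}\epsilon\le\frac{18K}\epsilon.$$
The second claim follows. ∎

**Remark 5.3 (Why the bound is tight).** Informally, suppose $m$ random players each try an arm $\epsilon^{-2}$ times. Their individual results expose the arm if it is optimal for more than a $1/m$ fraction of the players. Their pooled result exposes it if it could gain anyone more than about $(3-c+m^{-1/2})\epsilon$. At $c\le3$, planted arms lie at the boundary of both tests. Algorithm 1 runs both tests at all scales.

## 6. Related Work

The closest works are Wang et al. (2021, 2022), from which we take the model, the protocol and the notion of subpar arms.

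Saber et al. (2020) characterize the asymptotic regret of a fixed instance in a model that includes Bernoulli $\epsilon$-instances. Their lower bound does not detect our obstruction, because $O(\epsilon^{-2}\ln T)$ pulls by the witness meet all of its constraints on a decoy. Our bound comes from the cost of finding the witness, which is of lower order in their limit. Cheung and Lyu (2024) and Prevost et al. (2026) determine when biased historical data help a single target task.

Azizi et al. (2022) study sequential tasks whose optimal arms lie in a small set. They let randomly chosen tasks explore on behalf of a shared list, an idea we also use. Their model has no dissimilarity constraint, and their $\sqrt M$ exploration term requires identifiable optimal arms.

Doubling the epochs while halving the set of arms is due to Hadiji (2019) and, with random sets, to Zhu and Nowak (2020). Our use of $\nu_i$ adapts the classical strategy of following a random consistent expert.

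## 7. Conclusion

The constant that defines subpar arms can be lowered to any number above three, and no further. We determined the minimax regret throughout the transition, up to logarithmic factors. The lower bounds apply to all algorithms, including Thompson sampling, while our upper bounds use confidence intervals. Whether posterior sampling can attain the critical rate remains open.

## Appendix

**Outline.** Appendices A and B set up the notation and the clean event. Appendix C analyzes Algorithm 1 and completes the lower bounds. Appendix D analyzes Min-UCB.

## A. Basic Definitions and Facts

Fix an $\epsilon$-instance, a number $c\ge2$, and an optimal arm $i_*^p$ for each player. Let $\dagger$ be an arm attaining $\max_{i,p}\mu_i^p$, and put
$$h=\max_p\mu_*^p-\epsilon,\qquad z=h-(c-2)\epsilon\le h.$$

**Fact A.1.**

1. *For every $p$, $h\le\mu_\dagger^p\le\mu_*^p\le h+\epsilon$.*
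2. *For every $i$, $\max_p\mu_i^p\le h+2\epsilon-\Delta_i^{\max}$. In particular, all means of a subpar arm are below $z$.*
3. *An arm that is optimal for some player has $\Delta_i^{\max}\le2\epsilon$, and so is not subpar.*

*Proof.* Item 1 is immediate. For item 2, a player $q$ with $\Delta_i^q=\Delta_i^{\max}$ has $\mu_i^q\le h+\epsilon-\Delta_i^{\max}$, and the other means of arm $i$ exceed this by at most $\epsilon$. Item 3 follows from the first two. ∎

For Algorithm 1, assume a balanced schedule and $|\mathcal I_{c\epsilon}^C|\le k\le D$. By item 3, there are at most $\kappa$ distinct arms $i_*^p$. Each player has at most $L$ epochs.

**Scales.** Let $\rho_r$ be the fraction of arms in a trial set of epoch $r$. Define
$$x_r=\frac{20L\sqrt{DT}}{2^r},\qquad\xi=\frac{20LK}{\sqrt{DT}},\qquad b_r=\frac{8L}{\rho_r}\mathbf 1\{\rho_r<1\}.$$
If $\rho_r<1$, then $\rho_r\ge x_r/\xi$. Hence $x_rb_r\le8L\xi$ for every $r$. Also define the sets of players
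$$A_{i,r}=\{q:i_*^q=i,\ \mu_*^q\ge z+x_r/4\},$$
$$B_{i,r}=\{q:\mu_*^q\le h+x_r,\ \mu_i^q<h-x_r\}.$$

**Order of players.** When discussing epoch $\ell$, we number the players in the order in which they begin it, breaking ties by a fixed rule. This order is deterministic. *Time $p$* is the moment at which player $p$ begins epoch $\ell$. By then, players $1,\dots,p$ have completed and shared all epochs $r<\ell$.

## B. Concentration Bounds

The clean event $\mathcal E$ is the intersection of the following two events.

- **(E1)** At all times and for all $i,p$, we have $|\hat\mu_i^p-\mu_i^p|\le w(n_i^p)$ and
$$\min_q\mu_i^q-w(n_i)\le\hat\mu_i\le\max_q\mu_i^q+w(n_i).$$
- **(E2)** For all epochs $r<\ell$, all $i,p$, and each $Z\in\{[p],\,A_{i,r}\cap[p],\,B_{i,r}\cap[p]\}$ with $|Z|>b_r$, at least $\rho_r|Z|/2$ members of $Z$ have $i$ in their trial set of epoch $r$.

**Lemma B.1.** $\Pr(\mathcal E^C)\le1/(MT)$. *The same bound holds for the failure of (E1) under any algorithm and schedule.*

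*Proof.* Order the pulls by round and then by player. Consider the centered rewards along the successive pulls of one arm, either by one player or by all players, padded with zeros. They are martingale differences, each in a conditional range of length one. By the Azuma–Hoeffding inequality and a union bound over sample sizes, (E1) fails with probability at most $4KMTe^{-2L}$.

Each $Z$ in (E2) is deterministic, so the count is binomial with mean $\rho_r|Z|$. The requirement is automatic if $\rho_r=1$. Otherwise it fails with probability at most $e^{-\rho_r|Z|/8}\le e^{-L}$. There are at most $3KMT^2$ requirements. The two failure bounds sum to at most $1/(MT)$. ∎

## C. Proofs of the Main Results

### C.1 Regret Within a Menu

**Lemma C.1.** *On $\mathcal E$, in any epoch, a player's regret against the best arm of its menu is at most $30L\sqrt{DT}$. If player $p$ has made all $2^r$ pulls of an epoch $r$ with $x_r\le1$, then every arm $j$ of that menu satisfies, from then on,*
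$$8w(n_j^p)\le\Delta_j^p+x_r.\tag{4}$$

*Proof.* Let $\tau=2^r$. The menu has at most $D+L+\lceil DT/\tau\rceil\le a:=2LDT/\tau$ arms. Let $v$ be its best mean for $p$. The index of arm $j$ lies between $\mu_j^p+8w(n_j^p)$ and $\mu_j^p+10w(n_j^p)$. A pull of $j$ therefore loses at most $\min\{1,10w(n_j^p)\}$ against $v$. By Cauchy–Schwarz, the total loss is at most
$$\min(a,\tau)+20\sqrt{La\tau}\le30L\sqrt{DT}.$$

Next, $x_r=10\sqrt{2La/\tau}$, so $x_r\le1$ implies $\tau\ge2a$. Consider the last pull of the arm pulled most often in the epoch. Just before it, that arm has at least $\tau/a-1\ge\tau/(2a)$ samples, so its index is at most $v+x_r$. No index in the menu is larger at that moment. This gives (4), because $v\le\mu_*^p$ and counts never decrease. ∎

### C.2 Regret of the Shortlist

Fix $\ell$. Let $S^p$ be player $p$'s shortlist in epoch $\ell$, and let
$$e^p=\mu_*^p-\max_{j\in S^p}\mu_j^p,\qquad J=\{r<\ell:x_r\le1\}.$$

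**Lemma C.2.** *On $\mathcal E$, the following hold for all $r\in J$, with scores evaluated at time $p$.*

- *(a) Every arm with $\sigma_i\ge z$ belongs to $S^p$.*
- *(b) At most $\kappa b_r$ players in $\bigcup_iA_{i,r}$ have $e^p>0$.*
- *(c) If $|B_{i,r}\cap[p]|>b_r$, then $\nu_i<h$.*
- *(d) If $p>b_r$ and $j$ is optimal for some player, then $\sigma_j\ge\min_q\mu_j^q-\omega$, where $\omega=(\epsilon+x_r)/\sqrt{\rho_rp}$.*

*Proof.* (a) By (E1), $\sigma_i\le\max_q\mu_i^q$. By Fact A.1, only non-subpar arms can have $\sigma_i\ge z$, and there are at most $D$ of them.

(b) Suppose $p\in A_{i,r}$ and $|A_{i,r}\cap[p]|>b_r$. By (E2), some $q\in A_{i,r}\cap[p]$ had $i$ in its menu in epoch $r$. By (4), $\sigma_i\ge\mu_*^q-x_r/4\ge z$, so $e^p=0$ by (a). Thus each $A_{i,r}$ contains at most $b_r$ players with $e^p>0$. At most $\kappa$ of these sets are nonempty.

(c) Some $q\in B_{i,r}\cap[p]$ had $i$ in its menu in epoch $r$. This player has $\Delta_i^q+x_r\le h-\mu_i^q+2x_r<3(h-\mu_i^q)$. By (4), $\nu_i\le\mu_i^q+(\Delta_i^q+x_r)/4<h$.

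(d) At least $\rho_rp/2$ of the first $p$ players had $j$ in their menus in epoch $r$. By (4) and Fact A.1, each has pulled it at least $64L/(2\epsilon+x_r)^2$ times. Hence $2w(n_j)\le\omega$, and (E1) gives the claim. ∎

**Lemma C.3.** $\mathbb E\big[\mathbf 1_{\mathcal E}\sum_pe^p\big]\le O(Mx_\ell+L^3\Lambda\xi)$.

*Proof.* Since $x_0>1$, every $y\in[0,1]$ satisfies
$$y\le4x_\ell+\sum_{r\in J}4x_r\mathbf 1\{y>2x_r\}.\tag{5}$$
Indeed, if $y>4x_\ell$, the least $r$ with $y>2x_r$ lies in $J$ and satisfies $y\le4x_r$.

**Case 1: $c\le5/2$.** Fix $r\in J$. A player with $e^p>2x_r$ and $\mu_*^p>h+x_r$ lies in $\bigcup_iA_{i,r}$ and is counted by (b). Any other player with $e^p>2x_r$ satisfies
$$p\in B_{j,r}\quad\text{for every }j\in S^p.\tag{6}$$

Let $U_p=\{j:\nu_j\ge h\}$ at time $p$. These sets decrease with $p$, and on $\mathcal E$ they contain $\dagger$. Let $f_p$ be the fraction of arms $j\in U_p$ for which $p\in B_{j,r}$, with $f_p=0$ if $U_p$ is empty. If $U_p$ is nonempty, step 1 of the algorithm draws one arm uniformly from a subset of $U_p$ of at least half its size. Given the history, the probability that $U_p\ne\emptyset$ and (6) holds is therefore at most $2f_p$.

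List the arms so that every $U_p$ is an initial segment. The arm in position $t$ adds at most $1/t$ to any $f_p$. On $\mathcal E$, by (c), it adds to at most $b_r$ of them. So $\sum_pf_p\le b_r(1+\ln K)\le Lb_r$ on $\mathcal E$. With Lemma B.1, this gives
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\#\{p:e^p>2x_r\}\big]\le(\kappa+2L)b_r+2/T.$$
By (5), the expectation in the lemma is at most $4Mx_\ell+32L^2(\kappa+2L)\xi+16/T$. This suffices, since $\kappa\le2\Lambda$ and $1/T\le x_\ell$.

**Case 2: $c>5/2$.** We work on $\mathcal E$. Let $r\in J$ and $p>b_r$, so that $\omega\le\epsilon+x_r$. By (d), the arm $j$ with the largest $\sigma_j$ satisfies
$$\mu_j^p\ge\sigma_j-\epsilon\ge\sigma_\dagger-\epsilon\ge h-\omega-\epsilon.$$
Hence $e^p\le3\epsilon+x_r$. Applying (5) to $(e^p-3\epsilon)_+$ yields
$$\sum_p(e^p-3\epsilon)_+\le4Mx_\ell+32L^2\xi.$$

It remains to bound $\sum_p\min(e^p,3\epsilon)$. If $\epsilon\le2x_\ell$, this is at most $6Mx_\ell$. Otherwise choose $r\in J$ with $\epsilon/2<x_r\le\epsilon$. Then $z+x_r/4\le h$, so every player lies in $\bigcup_iA_{i,r}$. By (b), at most $\kappa b_r$ players have $e^p>0$.

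If $\rho_r=1$, there are no such players. So assume $\rho_r<1$, which gives $\epsilon/\rho_r\le2\xi$. The players $p\le b_r$ contribute at most $3\epsilon b_r\le48L\xi$.

For $p>b_r$ we have $\omega\le2\epsilon/\sqrt{\rho_rp}\le\epsilon/2$. By (d), $\sigma_\dagger\ge h-\epsilon/2\ge z$. Thus $\dagger\in S^p$ and $e^p\le\mu_*^p-h$. If $e^p>0$, then $i_*^p\notin S^p$, and (a) and (d) give $\mu_*^p-\epsilon-\omega<z$. Consequently,
$$e^p\le\epsilon\Big(3-c+\frac2{\sqrt{\rho_rp}}\Big)_+.$$
The right side is nonincreasing in $p$. Its sum over at most $\kappa b_r$ distinct players is at most
$$\frac\epsilon{\rho_r}\int_0^{8L\kappa}\Big(3-c+\frac2{\sqrt y}\Big)_+dy.$$
For $c\le3$, the integral equals $8L\kappa(3-c)+4\sqrt{8L\kappa}$. For $c>3$, it is at most $\min\{4\sqrt{8L\kappa},\,4/(c-3)\}$. In both cases it is at most $8L\Lambda$, so these players contribute at most $16L\Lambda\xi$. ∎

### C.3 Concluding the Proofs

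*Proof of Theorem 4.1, upper bound.* The event $\mathcal E^C$ contributes at most $1$ to the regret. By Lemmas C.1 and C.3,
$$\mathrm{Reg}\le1+30L^2M\sqrt{DT}+\sum_\ell2^\ell\,O(Mx_\ell+L^3\Lambda\xi)\le O\Big(L^2M\sqrt{DT}+L^4\Lambda K\sqrt{T/D}\Big).$$
Substituting $D=\max\{k,\lceil\Lambda K/M\rceil\}$ gives the bound. ∎

*Proof of Theorem 4.1, lower bound.* We combine three families of instances.

First, give the players independent copies of the instance in Fact 2.1 with $(d,N)=(k,T)$, and give the other arms mean zero. Take $\epsilon=\frac14\sqrt{k/T}<\frac1{20}$. The zero arms are subpar because $c\epsilon<1/2$, and pulling them is of no use. From any one player's point of view, the other players can be simulated using internal randomness. Fact 2.1 thus applies to each player, and $\mathcal R(c,k)\ge M\sqrt{kT}/20$.

Second, take $\epsilon=0$ and give all players the same instance from Fact 2.1, with $(d,N)=(K,MT)$. Only one arm is non-subpar, so $\mathcal R(c,k)\ge\sqrt{KMT}/20$. This settles the case $\Lambda\le32$.

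Third, for $\Lambda>32$, apply Lemma 5.1. Use $m=\lfloor\kappa/2\rfloor$ if $c\le3$, and $m=\lfloor\Lambda^2/512\rfloor$ if $c>3$. In both cases $1\le m\le\min(k-1,M/2)$ and $16\sqrt m(c-3)<1$. Moreover $\sqrt m+(3-c)_+m\ge\Lambda/32$. Hence $\mathcal R(c,k)\ge\Omega(\sqrt{\Lambda KMT})$. ∎

*Proof of Theorem 4.2, part 2.* Apply Lemma 5.1 with the largest integer $m\le M/2$ such that $512\,m\,(c-3)_+^2\le1$. For $c\le3+2^{-5}$, we have $m\ge1$ and $m=\Omega(\Gamma)$. ∎

*Proof of Proposition 4.3.* Let $\epsilon=1/4$ and $\delta=\frac14\sqrt{K/T}$. Give players $2,\dots,M$ independent copies of the instance in Fact 2.1 with $(d,N)=(K,T)$. Give player 1 mean $3/4$ on arm 1 and mean $1/4+\delta$ on the other arms. This is an $\epsilon$-instance. All arms but the first are subpar, since $1/2-\delta>c/4$. As above, the average regret is at least $(M-1)\sqrt{KT}/20$. ∎

## D. Theoretical Guarantees of the Baseline

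*Proof of Theorem 4.2, part 1.* The failure of (E1) contributes at most $1$ to the regret. On (E1), every index is at least the corresponding mean. So if player $p$ pulls arm $i$, both terms in the index are at least $\mu_*^p\ge h$. Using Fact A.1 for the second term, we obtain
$$2w(n_i^p)\ge\Delta_i^p,\qquad2w(n_i)\ge h-\epsilon-\max_q\mu_i^q\ge\Delta_i^{\max}-3\epsilon.$$

By the first inequality, the final counts satisfy $n_i^p\le4L/(\Delta_i^p)^2+1$. Thus the non-subpar arms cost $O(LH_2+MK)$, and the subpar arms cost $O(LMH_1+MK)$.

Now let $c>3$ and $\gamma=c/(c-3)$. A subpar arm has $\Delta_i^{\max}-3\epsilon\ge\Delta_i^{\max}/\gamma$. A round contains at most $M$ pulls, so the second inequality gives
$$n_i\le\frac{4L\gamma^2}{(\Delta_i^{\max})^2}+M.$$
All gaps of a subpar arm are positive, so $1/\Delta_i^{\max}\le\frac1M\sum_p1/\Delta_i^p$. The subpar arms therefore cost $O(L\gamma^2H_1+MK)$. Since $\gamma^2\le10(1+(c-3)^{-2})$, the gap-dependent bound follows.

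The same bounds on the counts give $\Delta_i^pn_i^p\le2\sqrt{Ln_i^p}+1$ for all arms, and $\Delta_i^{\max}n_i\le2\gamma\sqrt{Ln_i}+M$ for subpar arms. By Cauchy–Schwarz,
$$\mathrm{Reg}\le2\gamma\sqrt{L|\mathcal I_{c\epsilon}|P}+2\sqrt{LM|\mathcal I_{c\epsilon}^C|P}+MK+1.$$
If $|\mathcal I_{c\epsilon}^C|=1$, the one non-subpar arm is optimal for every player, and the second term can be dropped. Otherwise $|\mathcal I_{c\epsilon}^C|\le2(|\mathcal I_{c\epsilon}^C|-1)$. This proves the stated form of (2). ∎
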